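# Coordination Control of Discrete Event Systems under Repetition Attacks with Unknown Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordination control with two local supervisors is studied under sensor attacks that repeat reports. Each observable transition of a local plant is reported a fixed positive number of times, and some of these counts are unknown. The supervisors must achieve a closed regular specification for all values of the counts, or for all stealthy values. Call the observations *nested* if one supervisor observes every event that the other observes, or if one of them observes at most one event. The existence of finite-state supervisors is shown to be decidable for nested observations, and undecidable for every other fixed pair of observable event sets. The existence of supervisors with unrestricted memory is undecidable whenever each supervisor observes at least two events. For nested observations, the two problems correspond to solving polynomial equations modulo every integer and solving them in natural numbers. Both problems are decidable if each supervisor must also enforce the projection of the specification on its own.

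## 1. Introduction

A supervisor achieving a closed specification $K$ exists exactly when $K$ is controllable [1] and observable [2]. For several supervisors, observability gives way to coobservability [3]. Coordination control [4] adds communicated events to the local alphabets, so that the supervisors can be designed locally. In all these settings, if a closed regular specification can be achieved, then it can be achieved with finite memory.

Wang, Komenda and Lin [5] extended coordination control to cyber attacks. They use the ALTER model [6], in which the event of a transition is replaced by a string from an attack language. Their conditions are conditional decomposability, CA-controllability and CA-observability, and a test for the last one is given in [7]. They propose to express the designer's knowledge, including knowledge that the attacker is stealthy, by shrinking the attack languages.

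One simple kind of knowledge cannot be expressed in that way. Suppose a compromised channel delivers every report of $\sigma$ exactly $x$ times, where $x$ is fixed but unknown. No string can be removed from the attack language $\sigma^+$, yet this language forgets that $x$ is the same every time. We ask when local supervisors can exploit such knowledge, and when they can do so with finite memory.

We treat two supervisors and a closed regular specification, with positive counts attached to the transitions of the local plants. Let $O_1,O_2$ be the locally observable event sets. The pair is *nested* if one set contains the other or one set has at most one element. The table shows whether the existence of supervisors is decidable. The negative entries hold for every fixed pair of the stated kind, with the unobservable events part of the input.

| Setting | Unrestricted memory | Finite-state |
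|---|---|---|
| Nested | undecidable if both sets have at least two events | **decidable** |
| Not nested | undecidable | undecidable |
| Any pair, with the local requirement of [5, Theorem 3] | decidable | decidable |

The first row is the main result. From the plant we compute finitely many systems of polynomial equations. For a CA-controllable specification, supervisors exist if and only if the systems have no solution in natural numbers. Finite-state supervisors exist if and only if this can be certified by counting with a threshold and a modulus. Conversely, every Diophantine equation arises from a plant. The first question is therefore Hilbert's tenth problem, while the second can be decided using a theorem of Ax.

The closest work in control is by Wakaiki, Tabuada and Hespanha [8]. They characterize the existence of one supervisor against a family of attackers and give a test for insertion and deletion attacks. Part (1) of Theorem 1 below combines their argument with that of [3]. Earlier undecidability results for decentralized control use requirements other than matching a closed language [9], or other fusion rules [10]. Our problem uses exact matching and conjunctive fusion, and it is decidable when the counts are known.

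Related ideas occur in automata theory. Unknown counter increments are treated through divisibility in [11], and counting with a threshold and a modulus is used for regular separability in [12]. Language classes with decidable separability and undecidable disjointness were constructed in [13]. We know of no earlier instance of this phenomenon in supervisory control.

Section 2 introduces the model, and Section 3 derives the existence conditions. Section 4 gives the design procedure for nested observations. Section 5 proves the negative results, and Section 6 contains examples.

## 2. Discrete Event Systems under Repetition Attacks

### 2.1 Plants, attacks and supervisors

Write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. The plant is $G=G_1\|G_2$, where $G_i$ is a finite deterministic automaton over $\Sigma_i$ and $\Sigma=\Sigma_1\cup\Sigma_2$. As in [5], coordinator events are already included in $\Sigma_i$.

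The observable and uncontrollable event sets are $\Sigma_o$ and $\Sigma_{uc}$. The set $\Sigma_c^a$ consists of the controllable events whose actuators can be attacked. Put $O_i=\Sigma_i\cap\Sigma_o$, and let $P_i$ and $P_{i,o}$ be the projections onto $\Sigma_i^*$ and $O_i^*$. The specification $K\subseteq L(G)$ is nonempty, prefix-closed and regular.

**Definition 1.** A *repetition attack* consists of a finite set $X$ of parameters and, for each observable transition of each $G_i$, a *count* in $\mathbb N_+\cup X$. Under a *valuation* $x\in\mathbb N_+^X$, a transition with event $\sigma$ whose count has value $n$ has the attack language $\{\sigma^n\}$.

For $s\in L(G)$, the observation $\Phi_i^x(s)\in O_i^*$ is the concatenation of these strings along the path of $P_i(s)$ in $G_i$. It depends only on $P_i(s)$, so Assumption 1 of [5] holds. Count 1 means no attack.

As in the general ALTER model, counts may depend on the state of $G_i$. This covers static attacks, and also dynamic attacks implemented by an automaton that reads the local observable events.

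A local supervisor is a map $\mathcal S_i:O_i^*\to2^{\Sigma_i}$ whose values contain $\Sigma_{uc}\cap\Sigma_i$. It is *finite-state* if a finite Moore machine computes it. For a valuation $x$, the large language $L_a^x=L_a^x((\mathcal S_1\wedge\mathcal S_2)/G)$ of [5] is given by $\varepsilon\in L_a^x$ and

$$
s\sigma\in L_a^x\iff s\in L_a^x\ \wedge\ s\sigma\in L(G)\ \wedge\ \Big(\sigma\in\Sigma_{uc}\cup\Sigma_c^a\ \vee\bigwedge_{i:\,\sigma\in\Sigma_i}\sigma\in\mathcal S_i(\Phi_i^x(s))\Big).
$$

The local languages $L_a^x(\mathcal S_i/G_i)$ are defined in the same way, using $G_i$ and $\mathcal S_i$ alone.

### 2.2 Knowledge of the attacker

For $m\in\mathbb N_+$ and $u,v\in\mathbb N$, write

$$
u\equiv_m v\iff u=v\ \text{ or }\ \big(u,v\ge m\text{ and }m\mid u-v\big).
$$

Let $\equiv_\infty$ be equality. Each $\equiv_m$ is an equivalence that respects addition and multiplication.

A *run* of a string is a maximal nonempty factor consisting of copies of one event. Write $w\approx_m w'$ if the two strings have equally many runs, and corresponding runs have the same event and $\equiv_m$-equivalent lengths. This relation respects concatenation. We use two facts.

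- **(F1)** If $x\equiv_m y$ componentwise, then $\Phi_i^x(s)\approx_m\Phi_i^y(s)$.
- **(F2)** In a complete deterministic automaton with at most $N$ states, strings related by $\approx_{N!}$ lead to the same state. Indeed, repeating one event leads within $N$ steps to a cycle whose length divides $N!$.

The designer's knowledge is a nonempty set $\Lambda$ of valuations, given as a union of componentwise $\equiv_{m_0}$-classes for some finite $m_0$. The set of all valuations has this form, and so does the knowledge of stealthiness. Call $x$ *stealthy* if $\Phi_i^x(L(G))\subseteq P_{i,o}(L(G))$ for $i=1,2$.

**Proposition 1.** *The stealthy valuations form a computable union of $\equiv_{m_0}$-classes, for a computable $m_0$.*

*Proof:* Take complete deterministic automata for the languages $P_{i,o}(L(G))$, each with at most $N$ states, and put $m_0=N!$. By (F1) and (F2), stealthiness depends only on the class of $x$. For one representative, it is an inclusion between regular languages. ∎

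The supervisors *achieve* $K$ if $L_a^x=K$ for every $x\in\Lambda$.

## 3. Coordination Control under Repetition Attacks

For $\sigma\in\Sigma$, put

$$
K_\sigma^+=\{s:s\sigma\in K\},\qquad K_\sigma^-=\{s\in K:s\sigma\in L(G)\setminus K\}.
$$

The language $K$ is *CA-controllable* if $K_\sigma^-=\emptyset$ for all $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$.

**Definition 2.** Let $m\in\mathbb N_+\cup\{\infty\}$. An *$m$-conflict* consists of an event $\sigma$, a string $s\in K_\sigma^-$, a valuation $x\in\Lambda$ and, for each $i$ with $\sigma\in\Sigma_i$, a string $s_i\in K_\sigma^+$ and a valuation $x_i\in\Lambda$ such that

$$
\Phi_i^x(s)\approx_m\Phi_i^{x_i}(s_i).
$$

The candidate supervisors are

$$
\mathcal S_i^m(w)=(\Sigma_{uc}\cap\Sigma_i)\cup\{\sigma\in\Sigma_i:(\exists y\in\Lambda)(\exists t\in K_\sigma^+)\ w\approx_m\Phi_i^y(t)\}.\tag{1}
$$

Let $m$ be finite. By (F1), only valuations in $\Lambda$ with entries below $2mm_0$ are needed in (1) and in Definition 2. Each $\Phi_i^y$ is realized by a finite transducer. So is $\approx_m$: the transducer reads a run and writes any run of the same class. Hence $\mathcal S_i^m$ is finite-state and can be constructed, and the existence of an $m$-conflict is decidable by operations on regular languages.

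The supervisor $\mathcal S_i^\infty$ is computable, because $\mathcal S_i^\infty(w)=\mathcal S_i^{|w|+1}(w)$.

**Theorem 1.**

1. *Supervisors achieving $K$ exist if and only if $K$ is CA-controllable and there is no $\infty$-conflict.*
2. *Finite-state supervisors achieving $K$ exist if and only if $K$ is CA-controllable and, for some finite $m$, there is no $m$-conflict.*

*In each case the supervisors (1) achieve $K$.*

*Proof:* (IF) Fix $x\in\Lambda$, use the supervisors $\mathcal S_i^m$, and argue by induction on the length of strings. Let $s\in K\cap L_a^x$.

If $s\sigma\in K$, then (1) enables $\sigma$ at each site $i$ with $\sigma\in\Sigma_i$, by taking $y=x$ and $t=s$.

If $s\in K_\sigma^-$, then $\sigma\notin\Sigma_{uc}\cup\Sigma_c^a$. If all these sites enabled $\sigma$, their witnesses in (1) would form an $m$-conflict. Thus $s\sigma\notin L_a^x$.

(ONLY IF) CA-controllability follows from the definition of $L_a^x$. In (1) of the theorem take $m=\infty$. In (2) use (F2) to choose a finite $m$ such that both supervisors are constant on $\approx_m$-classes.

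Suppose there is an $m$-conflict. Then $\sigma\notin\Sigma_{uc}\cup\Sigma_c^a$. For each $i$ with $\sigma\in\Sigma_i$ we have $s_i\sigma\in K=L_a^{x_i}$, so

$$
\sigma\in\mathcal S_i(\Phi_i^{x_i}(s_i))=\mathcal S_i(\Phi_i^x(s)).
$$

Hence $s\sigma\in L_a^x\setminus K$, a contradiction. ∎

Theorem 1 is not yet an algorithm, since it bounds neither the valuations in part (1) nor the modulus in part (2).

## 4. Design of Finite-State Supervisors for Nested Observations

### 4.1 From conflicts to polynomial equations

A *system* is a finite set of equations between polynomials with coefficients in $\mathbb N$. An *$m$-solution* assigns natural numbers to the variables so that the two sides of each equation are $\equiv_m$-equivalent.

While one supervisor sees a single run, the other may see arbitrarily many, and each of them imposes its own equation. The next lemma shows that boundedly many different ones suffice. Its midpoint argument is due to Eisenbrand and Shmonin [14].

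**Lemma 1.** *Let $\ell,\ell'$ be affine functions on $\mathbb N^n$ with natural coefficients, let $m\in\mathbb N_+\cup\{\infty\}$, and put $I=\{k:\ell(k)\equiv_m\ell'(k)\}$. Every finite list of vectors in $I$ can be replaced by a list in $I$ that has the same length, the same sum, and at most $2^{n+1}$ distinct vectors.*

*Proof:* Write $I=I_1\cup I_2$. Here $I_1$ is defined by $\ell=\ell'$, and $I_2$ is defined by $\ell,\ell'\ge m$ and $m\mid\ell-\ell'$. For $m=\infty$, take $I_2=\emptyset$. Each nonempty $I_j$ is the intersection of a convex set with a coset of a subgroup $Z_j\subseteq\mathbb Z^n$, and $|Z_j/2Z_j|\le2^n$.

Among the lists with the given length and sum, choose one minimizing $\sum\|k\|^2$. If it has more than $2^{n+1}$ distinct vectors, then two distinct ones, $k$ and $k'$, lie in the same $I_j$ and satisfy $k-k'\in2Z_j$. Their midpoint lies in $I_j$. Replacing both by the midpoint preserves the length and the sum, and decreases $\sum\|k\|^2$. This is a contradiction. ∎

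We also use Parikh's theorem [15] in the following form. Given two vertices of a finite directed graph, record for each path between them how often it uses each edge. These vectors form a computable finite union of *linear sets* $\{v_0+k_1v_1+\dots+k_nv_n:k\in\mathbb N^n\}$, where the $v_j$ have natural entries.

**Theorem 2.** *If $(O_1,O_2)$ is nested, one can compute systems $E_1,\dots,E_r$ with the following property. For every $m\in\mathbb N_+\cup\{\infty\}$, an $m$-conflict exists if and only if some $E_j$ has an $m$-solution.*

*Proof:* Treat each $\sigma$ separately. If $\sigma\notin\Sigma_i$, regard $O_i$ as empty and let $s_i$ range over $K$. This imposes no condition at site $i$ and keeps the pair nested. Number the sites so that $O_1\subseteq O_2$ or $|O_1|\le1$.

Let $H$ be the product of $G$ with a deterministic generator of $K$, and let $Q$ be its state set. Each transition of $H$ has an *output* at site $i$: its repeated event if that event lies in $O_i$, and $\varepsilon$ otherwise. Membership in $K_\sigma^\pm$ depends only on the state reached in $H$. When $O_i$ is empty, a dummy symbol serves as the event of $O_i$ below.

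*Step 1: stages and pieces.* Consider a conflict. Cut $s$ and $s_1$ into *stages*, immediately before each event that starts a run at site 1 other than the first run. Cut $s$ and $s_2$ into *pieces* in the same way, using site 2.

Every stage cut of $s$ is a piece cut. If $|O_1|\le1$, there are no stage cuts. If $O_1\subseteq O_2$, consider the event just after a stage cut. The preceding event of $O_2$ is either the preceding event of $O_1$ or an event outside $O_1$. In both cases it differs from the event after the cut.

Thus each stage of $s$ is a sequence of pieces, and:

- corresponding stages of $s$ and $s_1$ output, at site 1, powers of one event with $\equiv_m$-equivalent exponents;
- corresponding pieces of $s$ and $s_2$ do the same at site 2.

Conversely, any factorizations with these properties give a conflict, because $\approx_m$ respects concatenation.

*Step 2: equations for pieces.* For $b\in O_1$, define a finite graph $\mathcal P_b$ on $Q^2$. It has one edge $\tau$ from $(q,q_2)$ to $(q',q_2')$ for each choice of:

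- an event $d\in O_2$;
- one of the linear sets describing the paths from $q$ to $q'$ whose outputs lie in $b^*$ at site 1 and in $d^*$ at site 2;
- one of the linear sets describing the paths from $q_2$ to $q_2'$ whose outputs lie in $d^*$ at site 2.

Let $k\in\mathbb N^{n_\tau}$ collect the variables of the two linear sets. The output lengths of the two paths at site 2 are polynomials $\ell_\tau(x,k)$ and $\ell'_\tau(x_2,k)$. The output length of the first path at site 1 is a polynomial $g_\tau(x,k)$. All three are affine in $k$.

Call $k$ an *instance* of $\tau$ if

$$
\ell_\tau(x,k)\equiv_m\ell'_\tau(x_2,k).\tag{2}
$$

A stage of $s$, together with the matching part of $s_2$, is described by a path in $\mathcal P_b$ and an instance for each edge traversal. Its output length at site 1 is the sum of the corresponding values of $g_\tau$.

*Step 3: equations for stages.* For fixed $m,x,x_2$, apply Lemma 1 to the instances used for each edge within one stage. Since $g_\tau$ is affine, the output length at site 1 does not change. Hence $2^{n_\tau+1}$ distinct instances of $\tau$ suffice.

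Replace each $\tau$ by that many parallel copies, each with its own variable vector. A *stage type* from $(q,q_1,q_2)$ to $(q',q_1',q_2')$ consists of:

- an event $b\in O_1$ and a set $A$ of copies of edges of $\mathcal P_b$;
- a linear set for the paths from $(q,q_2)$ to $(q',q_2')$ that use only copies in $A$;
- a linear set for the paths of $H$ from $q_1$ to $q_1'$ with output in $b^*$ at site 1.

The first linear set gives the number $\mu_\tau(t)$ of traversals of each copy $\tau\in A$, in terms of new variables $t$. The second gives an output length $\ell''(x_1,t')$. The equations of the type are (2) for each copy in $A$, together with

$$
\sum_{\tau\in A}\mu_\tau(t)\,g_\tau(x,k_\tau)\equiv_m\ell''(x_1,t').\tag{3}
$$

There are finitely many types, and their polynomials do not depend on $m$. Every matched stage gives a solution of some type, with $A$ the set of copies used. Every solution gives a matched stage between the same state triples, by concatenating paths with the prescribed edge counts.

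*Step 4: the systems.* A conflict is a sequence of matched stages from the initial triple to a triple that accepts $(s,s_1,s_2)$. For fixed $x,x_1,x_2$, the stages between two occurrences of one triple can be deleted. Thus fewer than $|Q|^3$ stages suffice.

Form one system for each such sequence of types. The variables $x,x_1,x_2$ are common to all stages, and all other variables are private to their stage. Finally, choose a class of $\Lambda$ for each of $x,x_1,x_2$. Substitute for each coordinate the corresponding expression $\lambda$ or $\lambda+m_0y$, where $\lambda$ is a constant and $y$ is a new variable. Taking all choices gives $E_1,\dots,E_r$. ∎

### 4.2 The design procedure

We need the following theorem of Ax [16]: *it is decidable whether a finite set of polynomial equations with integer coefficients is solvable modulo every positive integer*. Equivalently, solvability in the $p$-adic integers for every prime $p$ is decidable.

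A *pattern* of a system is a solution in $\mathbb N\cup\{\infty\}$, with the usual rules for $\infty$ and with $0\cdot\infty=0$. A pattern is *feasible* if, after its finite values are substituted, the equations are solvable modulo every positive integer in the remaining variables. Feasibility is decidable by Ax's theorem.

**Lemma 2.** *A system with a feasible pattern has an $m$-solution for every finite $m$. A system that has an $n!$-solution for infinitely many $n$ has a feasible pattern.*

*Proof:* Given a feasible pattern and $m$, solve modulo $m$ and represent each infinite variable by a number at least $m$. A side of an equation that is finite in the pattern keeps its value. A side that is infinite in the pattern becomes at least $m$. Hence the two sides of each equation are $\equiv_m$-equivalent.

For the second statement, pass to a subsequence of solutions along which each variable is constant or tends to infinity. The two sides of an equation are equal or both at least $n!$, so the limits form a pattern. Every positive integer divides $n!$ for large $n$, so this pattern is feasible. ∎

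For nested observations, proceed as follows.

*Step 1.* Check CA-controllability. If it fails, no supervisors exist.

*Step 2.* Construct $E_1,\dots,E_r$.

*Step 3.* Run two searches in parallel. The first looks for a finite $m$ with no $m$-conflict. The second enumerates the patterns of the $E_j$ and tests their feasibility.

*Step 4.* If the first search succeeds, return $\mathcal S_1^m,\mathcal S_2^m$. If the second succeeds, report that no finite-state supervisors exist.

**Theorem 3.** *If $(O_1,O_2)$ is nested, the procedure terminates. It decides whether finite-state supervisors achieving $K$ exist, and constructs them when they do.*

*Proof:* By Lemma 2 and Theorem 2, a feasible pattern gives an $m$-conflict for every finite $m$. Conversely, if there are conflicts for all finite $m$, then one of the finitely many $E_j$ has an $n!$-solution for infinitely many $n$. That system has a feasible pattern. Thus exactly one search succeeds, and the answer is correct by Theorem 1. ∎

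Theorem 3 of [5] imposes the additional *local requirement* $L_a^x(\mathcal S_i/G_i)\subseteq P_i(K)$. Under this requirement, nestedness is not needed.

**Corollary 1.** *For arbitrary $(O_1,O_2)$, it is decidable whether there are supervisors that achieve $K$ and meet the local requirement for all $x\in\Lambda$. The same holds for finite-state supervisors.*

*Proof:* By [5, Theorem 2], $L_a^x=L_a^x(\mathcal S_1/G_1)\,\|\,L_a^x(\mathcal S_2/G_2)$. The requirements therefore hold exactly when $K=P_1(K)\|P_2(K)$ and $L_a^x(\mathcal S_i/G_i)=P_i(K)$ for all $i$ and $x$. The first condition is decidable. Each local problem is a nested instance whose other site has an empty alphabet. Theorem 3 settles the finite-state case.

For unrestricted memory, use Theorem 2 with the empty site numbered 1. Equation (3) is then trivial. Each coordinate of $k$ occurs once in (2), multiplied by an affine form $\ell$ in the variables that describe the valuations. Replace this product by a new variable $z$ with the condition $\ell\mid z$. The result is an existential sentence about addition and divisibility, and the truth of such sentences is decidable [17]. This last reduction follows the idea of [11]. ∎

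## 5. Coordination Control without Finite Memory or without Nested Observations

### 5.1 From polynomial equations to plants

An *elementary system* has variables in $\mathbb N_+$ and equations of the forms $u=1$, $u+v=w$ and $uv=w$.

Put $h=7!\cdot3^7$ and fix a prime $p>7h+1$. Let $C$ be the set of natural numbers whose base-$p$ digits are all 0 or 1. An elementary system may also have *digit constraints* $v\in C$, provided it contains the equation $\Omega+\Omega=\Omega$ for a distinguished variable $\Omega$. Such a system has no $\infty$-solution. For finite $m$, this equation makes $\Omega$ a positive multiple of $m$, and the constraint means that $v$ is congruent modulo $m$ to an element of $C$.

**Lemma 3.** *Let $|O_1|,|O_2|\ge2$ and let $E$ be an elementary system. If $E$ has digit constraints, assume that $(O_1,O_2)$ is not nested. One can construct a control problem with these observable event sets such that, for $2\le m\le\infty$, an $m$-conflict exists if and only if $E$ has an $m$-solution in $\mathbb N_+$.*

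*In this problem all events are controllable, there are no actuator attacks, $K$ is conditionally decomposable, and every valuation is stealthy and belongs to $\Lambda$.*

*Proof:* Choose strings $\alpha,\beta$ whose projections onto $O_i$ are two distinct single events $a_i,e_i$, as follows.

- If the pair is nested, let $\alpha,\beta$ be two distinct shared observable events.
- Otherwise choose $e_i\in O_i\setminus O_{3-i}$ and put $\beta=e_1e_2$. Let $\alpha$ be a shared observable event if there is one. If there is none, put $\alpha=a_1a_2$ with $a_i\in O_i\setminus\{e_i\}$.

The parameters are the variables of $E$. Write $\alpha[y,z]$ for $\alpha$ with count $y$ at site 1 and count $z$ at site 2. The events $e_i$ always have count 1.

Form a *bad* and a *good* regular expression by concatenating the blocks below, in the same order in both, with $\beta\beta$ after each block.

| For each | Bad block | Good block |
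|---|---|---|
| variable $v$ | $\alpha[v,v]$ | $\alpha[v,v]$ |
| $u=1$ | $\alpha[u,u]$ | $\alpha[1,1]$ |
| $u+v=w$ | $\alpha[u,u]\,\alpha[v,v]$ | $\alpha[w,w]$ |
| $uv=w$ | $\alpha[u,1]^+$ | $\alpha[w,v]$ |
| $v\in C$ | $D_v$ | $(\alpha[\Omega,\Omega]\beta)^*\alpha[\Omega,\Omega]$ |

Here

$$
D_v=\alpha[1,1]^+e_2\,\Big(\alpha[1,p]^+e_1\,(\alpha[1,1]\cup\alpha[1,2])\,\alpha[1,1]^*e_2\Big)^*\alpha[v,\Omega].
$$

*The plant.* Take a finite rooted graph with three separate branches, whose edges carry events with counts. Two branches accept the bad and good expressions, at *bad* and *good* vertices respectively. The third generates $(O_1\cup O_2)^*$ with count 1 and has no bad or good vertex.

Give each edge $t$ its own shared unobservable event $\eta_t$. In $G_i$, the edge becomes $\eta_t$ followed by its event if that event is in $O_i$, and $\eta_t$ alone otherwise. Add a shared unobservable event $c$, leading from each bad or good vertex to a dead state. The events $\eta_t$ force both components to follow the same path.

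Obtain $K$ by deleting $c$ at the bad vertices in both components. Then $K$ is a synchronous product, so it is conditionally decomposable. The third branch gives $P_{i,o}(L(G))=O_i^*$, so every valuation is stealthy.

*The conflicts.* Only $c$ can cause a conflict. A conflict compares one bad path with a good path at each site. Every block ends with a run $e_i^2$, and all other runs of $e_i$ have length 1. Since $1\not\equiv_m2$, the comparison proceeds block by block.

The variable blocks say that $x\equiv_m x_1\equiv_m x_2$, so we may identify the three valuations. The next two rows impose their equations directly. In a product block with $k$ iterations, site 2 gives $k\equiv_m v$ and site 1 gives $ku\equiv_m w$. Such a $k$ exists exactly when $uv\equiv_m w$.

For a digit constraint, the good block matches exactly when all runs of $a_1$ and $a_2$ in $D_v$ have lengths divisible by $m$. Suppose the outer loop is taken $n$ times. Let $k_0$ be the initial number of copies of $\alpha$. In round $j$, let $l_j$ and $k_j$ be the numbers of copies before and after $e_1$. Put $d_j=1$ if $\alpha[1,2]$ is chosen in that round, and $d_j=0$ otherwise. The run lengths are

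$$
\begin{aligned}
\text{site 1:}&\quad k_0+l_1,\ \dots,\ k_{n-1}+l_n,\ k_n+v,\\
\text{site 2:}&\quad k_0,\ pl_1+k_1+d_1,\ \dots,\ pl_n+k_n+d_n,\ \Omega.
\end{aligned}
$$

They are all divisible by $m$ exactly when, modulo $m$,

$$
k_0\equiv0,\qquad l_j\equiv-k_{j-1},\qquad -k_j\equiv p(-k_{j-1})+d_j,\qquad v\equiv-k_n.
$$

Positive $k_j,l_j$ with these residues exist exactly when $v\equiv\sum_jd_jp^{n-j}\pmod m$. As $n$ and the digits are arbitrary, this is the digit constraint. ∎

### 5.2 Supervisors with unrestricted memory

**Theorem 4.** *Fix any $(O_1,O_2)$ with $|O_1|,|O_2|\ge2$. It is undecidable whether supervisors achieving $K$ exist. This holds even if all events are controllable, there are no actuator attacks, $K$ is conditionally decomposable and every valuation is stealthy.*

*Proof:* Solvability of a polynomial equation in positive integers is undecidable [18]. Move the negative terms to the other side, add 1 to both sides, and introduce a variable for each subterm. This gives an equivalent elementary system without digit constraints. By Lemma 3 and Theorem 1, supervisors exist exactly when this system has no solution. ∎

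Theorem 4 also holds for attackers that read only the local observable events, as in the dynamic attacks of [5]. Put in front a bad block $\alpha[z,z]\alpha[1,1]$ and a good block $\alpha[z,z]$, where $z$ is a new parameter with no variable block. These blocks can always be matched, by taking $x_i(z)=x(z)+1$. An automaton reading $P_{i,o}(s)$ learns from the first block which expression applies, and can then assign all later counts. The counts it assigns on the third branch are irrelevant.

### 5.3 Observations that are not nested

Digit constraints take the problem beyond the reach of Ax's theorem. The next proof uses digits as masks, in the manner of Jones and Matiyasevich [19], together with Minsky's prime-power coding of counters [20].

**Lemma 4.** *The following problem is undecidable. Given integer polynomial equations in which some variables are restricted to $C$, are they solvable modulo every positive integer?*

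*Proof:* For $S\subseteq\mathbb N$, let $[S]=\sum_{n\in S}p^n$, a $p$-adic integer. We first consider equations over the $p$-adic integers $\mathbb Z_p$ whose unknowns range over the numbers $[S]$. Auxiliary unknowns are allowed throughout.

*Basic relations.* The equation $[S]+[T]=[U]$ says that $U$ is the disjoint union of $S$ and $T$, since no carries occur. Hence inclusion is expressible. The set $R=r+6\mathbb N$ is defined by $(1-p^6)[R]=p^r$.

*Sparseness.* Call $S$ *sparse* if $n'>2n$ whenever $n<n'$ lie in $S$. We claim that $S$ is sparse if and only if there are $T,U,V$ with

$$
[S]^2=[T]+2[U],\qquad [S]+p[V]=[V]+p[T].\tag{4}
$$

If $S$ is sparse, then the integer intervals $[n,2n]$, $n\in S$, are disjoint, and the sums $n+n'$ with $n\le n'$ in $S$ are distinct. Take $T=2S=\{2n:n\in S\}$, let $U$ be the set of sums of two distinct elements, and let $V$ be the union of the intervals.

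Conversely, the second equation of (4) holds digit by digit. Summing its digits up to position $n$ gives

$$
|S\cap[0,n]|-|T\cap[0,n-1]|=\mathbf 1_V(n)\le1.\tag{5}
$$

Suppose $S=\{n_1<n_2<\cdots\}$ is not sparse, and let $k$ be least with $n:=n_{k+1}\le2n_k$. Modulo $p^n$, the number $[S]$ agrees with $[\{n_1,\dots,n_k\}]$, and this finite set is sparse. Comparing digits in the first equation of (4) gives

$$
T\cap[0,n-1]=\{2n_j:j\le k,\ 2n_j<n\}.
$$

This set has at most $k-1$ elements, whereas $|S\cap[0,n]|=k+1$. This contradicts (5).

*Scaling.* Let $S$ be sparse and $\ell\in\{2,3,7\}$. We claim that $T=\ell S$ if and only if there are $U_1,\dots,U_h$ with

$$
[S]^\ell=[T]+\ell\,([U_1]+\dots+[U_h]).\tag{6}
$$

Let $\rho(n)$ count the ordered $\ell$-tuples from $S$ with sum $n$. The largest entry of such a tuple lies in $[n/\ell,n]$, which contains at most three elements of $S$. Repeating this argument on the remaining entries gives $\rho(n)\le\ell!\,3^\ell\le h$. Thus neither side of (6) has carries.

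The cyclic shifts of a nonconstant tuple form an orbit of size $\ell$, so $\rho(n)\equiv\mathbf 1_{\ell S}(n)\pmod\ell$. Comparing digits in (6) therefore forces $T=\ell S$. For this $T$, equation (6) is satisfied by placing each $n$ in exactly $(\rho(n)-\mathbf 1_T(n))/\ell$ of the sets $U_j$.

*Computations.* It is undecidable whether a deterministic two-counter machine halts when started with empty counters [20]. Encode the counter values $i,j$ at time $t$ by $n=2^i3^j7^t$. The state $q$ and the residue $r$ of $n$ modulo 6 determine the next state $q'$ and the next code $7\mu n/\nu$, where $\mu,\nu\in\{1,2,3\}$. Each step multiplies the code by at least $7/3$, so the codes of a computation form a sparse set.

Take a sparse unknown set $S_q$ for every state $q$. Require $1\in S_{q_0}$ for the initial state, and $S_q=\emptyset$ for the halting state. For each other state and each $r\in\{0,\dots,5\}$, require

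$$
S_q=\bigsqcup_{r'=0}^5S_{q,r'},\qquad S_{q,r}\subseteq r+6\mathbb N,\qquad T_{q,r}\subseteq S_{q'},\qquad 7\mu S_{q,r}=\nu T_{q,r}.
$$

Subsets and positive multiples of sparse sets are sparse, so all these requirements are expressible by equations $F_j=0$.

If the machine does not halt, the sets of codes visited in each state give a solution. Conversely, in any solution, $S_q$ contains every code visited in state $q$, by induction on time. Hence the machine does not halt.

*All moduli.* The numbers $[S]$ form the closure of $C$ in $\mathbb Z_p$. By compactness, the equations $F_j=0$ are solvable over this closure exactly when they are solvable over $C$ modulo every $p^n$.

Replace them by $(1+py)F_j=0$, where $y$ is a new unrestricted variable. Modulo $p^n$ the new factor is invertible, so nothing changes. For a modulus $p^nm'$ with $p\nmid m'$, take a solution modulo $p^n$ and choose $y$ with $m'\mid1+py$. Thus the new equations are solvable modulo every positive integer exactly when the machine does not halt. ∎

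**Theorem 5.** *Fix $(O_1,O_2)$. The existence of finite-state supervisors achieving $K$ under the attacks of Definition 1 is decidable if and only if $(O_1,O_2)$ is nested. For other pairs it is undecidable under the restrictions of Theorem 4, even for instances in which supervisors with unrestricted memory are known to exist.*

*Proof:* (IF) This is Theorem 3.

(ONLY IF) Take an instance of Lemma 4. By naming subterms, rewrite it with equations $u=1$, $u+v=w$ and $uv=w$. Here zero is defined by $z+z=z$, and negatives by $u+v=z$. This preserves solvability modulo each $m$.

Add $\Omega+\Omega=\Omega$. Replace each equation $u=1$ by $u_0=1$ and $\Omega+u_0=u$, with a new variable $u_0$. Call the resulting elementary system $E$.

An $m$-solution of $E$ gives a solution of the original equations modulo $m$. Conversely, a solution modulo $m$ gives an $m$-solution: take $\Omega=m$, $u_0=1$, and representatives at least $m$ for all other variables.

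Apply Lemma 3, and note that a 2-conflict is also a 1-conflict. By Theorem 1, finite-state supervisors exist exactly when the original equations are unsolvable modulo some integer. Supervisors with unrestricted memory always exist, because $E$ has no $\infty$-solution. ∎

The counts in $D_v$ depend on the state of $G_i$, and hence on unobservable local events. The negative part of Theorem 5 uses this freedom of the ALTER model.

## 6. Illustrative Examples

### 6.1 Knowledge of stealthiness can make memory finite

Let $\Sigma_1=\Sigma_2=\{a,b,c\}$. All events are controllable, only $c$ is unobservable, and there are no actuator attacks. Both components generate the prefix closure of

$$
(aa)^*aba^*\cup\{abac,\ abaac\},
$$

and $K=L(G)\setminus\{abac\}$. Every $a$ has the same unknown count $x$, and $b$ has count 1.

If the attack is covered by the attack language $a^+$, then every observation of $abaa$ is also an observation of $aba$. Hence $K$ is not CA-observable for that model.

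In the repetition model, $c$ must be enabled after $a^xba^{2x}$ and disabled after $a^xba^x$. An $m$-conflict exists exactly when $x\equiv_m2x$ for some $x\in\Lambda$.

*Case 1: all counts are possible.* There is no $\infty$-conflict, but $x=m$ gives an $m$-conflict for each finite $m$. Thus $K$ can be achieved, but only with infinite memory.

*Case 2: the attacker is stealthy.* The stealthy counts are the odd ones, so there is no 2-conflict. A two-state supervisor suffices: it enables $c$ when the number of $a$'s since the last $b$ is even.

### 6.2 Three equations

Apply Lemma 3 with $O_1=O_2=\{a,b\}$ to the elementary forms of the following equations.

- The equation $u^2=3v+2$ has no solution modulo 3. The finite-state supervisors $\mathcal S_i^3$ achieve $K$.
- The equation $u^2=61v^2+1$ has positive solutions, so no supervisors exist. Its least solution has $u=1766319049$, so testing valuations with smaller counts would reveal no $\infty$-conflict.
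- The equation $u^6+6851u^2=251u^4+48841$ is the classical example $(u^2-13)(u^2-17)(u^2-221)=0$. It has no integer solution, but it has arbitrarily large solutions modulo every integer. Supervisors exist, and finite-state supervisors do not.

## 7. Conclusion

For two supervisors under repetition attacks with unknown counts, finite-state synthesis is decidable exactly for nested observations. If the observations are nested and each supervisor observes at least two events, removing the restriction to finite memory makes the problem undecidable. The local requirement of [5] makes both versions decidable.

Three questions remain open: unrestricted memory when one supervisor observes exactly one event, the exact finite-state boundary for attackers that read only local observable events, and nested observations with more than two supervisors.
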